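# Online convex hulls for unbiased estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal truncation distribution of the coupled and independent sum estimators is determined by a convex hull that depends on the errors of all levels. The loss incurred when each probability must be fixed before the later errors are known is determined exactly. For decreasing errors, the best ratio between the achieved and the optimal work-normalized variance is $1+1/(\kappa\sqrt b)$, where $b$ is the growth rate of the costs and $\kappa$ measures the lookahead. The ratio is multiplied by exactly $K$ if errors can rebound by a factor $K$, and it is attained by a linear-time algorithm. If only differences between levels are observed, no constant ratio is possible. A closed-form rule driven by path-dependent error bounds is shown to be within a factor $2$ of the best adaptive rule.

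## 1 Introduction

The randomized multilevel methods of McLeish (2011) and Rhee and Glynn (2015) turn approximations $Y_0,Y_1,\dots$ of a random variable $Y$ into an unbiased estimator of $E(Y)$. They simulate level $i$ with probability $q_i$. Their performance is measured by the work-normalized variance, that is, the expected cost times the variance (Glynn and Whitt 1992). For $m$ levels, the best probabilities are found in $O(m^3)$ time by Rhee and Glynn (2015), and in $O(m)$ time by Kahalé (2019) and Cui et al. (2021). For infinitely many levels, Kahalé (2019) shows that the optimal $q_i^2$ are proportional to the slopes of the lower hull of the error-versus-cost curve.

This hull depends on the entire curve, and a sharp drop in the error at a deep level can change all the earlier slopes. Yet $q_i$ is needed before level $i$ is simulated, when little is known about deeper levels. Existing methods get around this with regularity assumptions. Zheng, Pan and Wang (2023) recover the optimal distribution when the error decrements eventually decay at a nearly geometric rate. Luo and Schäfer (2025) compute optimal probabilities on the fly for Krylov solvers whose improvements diminish. They also show that, in their setting, exact optimality is impossible without this property. Neither result bounds the loss when its assumption fails.

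This note asks how much efficiency must be lost when the hull is built online. It makes three contributions.

1. It gives the exact answer when the errors are revealed level by level. A rolling version of the hull loses a factor of at most $K(1+1/(\kappa\sqrt b))$, and no rule has a better guarantee (Theorems 3.1 and 3.2). Neither a convergence rate nor convexity is assumed. For decreasing errors the loss never exceeds $2$. If the cost doubles at each level and $L$ levels are previewed, the best ratio is $1+2^{-L-1/2}$.

2. It shows that information on the distance to the limit cannot be dispensed with. Knowing the joint law of the levels already simulated gives no worst-case advantage over knowing nothing, and no fixed lookahead yields a bounded ratio (Theorem 4.1).

3. It gives a closed-form rule for simulations that produce their own error bounds. If the bounds form a supermartingale, the rule is within a factor $2$ of the best adaptive rule, although it does not use their law. If they decrease, it is within a factor $1+b^{-1/2}$ of a rule that sees the whole path in advance (Theorem 5.1).

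The analysis views a truncation distribution as a continuum of rent-or-buy problems, in the sense of Karlin et al. (1988). The accumulation of reciprocal errors in §5 is borrowed from the stopping rule of Ma and Tzamos (2023) for supermartingales. Applied to each of these problems, their ratio $2$ would give a ratio $4$ for the work-normalized variance. The linearization in the proof of Theorem 3.2 is in the spirit of Blackwell (1956). Competitive ratios for the variance are also studied by Cohen and Kaplan (2012) and Cohen (2014), who fix the sampling scheme and choose the estimator.

§2 sets up the problem, and §§3–5 state the three results. §6 works through a small example and §7 concludes. The proofs of the theorems are in the appendices.

## 2 The coupled and independent sum estimators

### 2.1 The optimal distribution

Assume that $Y_n\to Y$ in $L^2$, and set $Y_{-1}=0$. Let $t_i$ be the expected cost of levels $0,\dots,i-1$. It is assumed that $0=t_0<t_1<\cdots$ and $t_i\to\infty$. Set $c_i=t_{i+1}-t_i$. Monotonicity is meant in the weak sense unless stated otherwise.

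Let $D$ be the set of positive decreasing sequences that tend to $0$. Given $x\in D$, set $q=x/x_0$, and let $N$ be independent of the levels, with $\Pr(N\ge i)=q_i$. The coupled sum estimator is
$$\bar Z=\sum_{i=0}^N\frac{Y_i-Y_{i-1}}{q_i}.$$
The independent sum estimator $\tilde Z$ uses independent copies of the increments instead. For a positive sequence $\gamma$, set
$$C(x)=\sum_{i\ge0}c_ix_i,\qquad V(x;\gamma)=\sum_{i\ge0}\gamma_i\Big(\frac1{x_i}-\frac1{x_{i-1}}\Big),\qquad R(x;\gamma)=C(x)V(x;\gamma),$$
where $1/x_{-1}=0$. Rescaling $x$ does not change $R$.

The *error sequence* of $\bar Z$ is given by $\gamma_0=\operatorname{Var}(Y)$ and $\gamma_i=E((Y_{i-1}-Y)^2)$ for $i\ge1$. That of $\tilde Z$ is
$$\gamma_i=\mathbf 1\{i\ge1\}\,(E(Y_{i-1}-Y))^2+\sum_{j\ge i}\operatorname{Var}(Y_j-Y_{j-1}).$$
Error sequences are assumed positive and finite. By Theorems 2.1 and 2.2 and Proposition 3.1 of Kahalé (2019), each estimator is square-integrable if and only if $V(x;\gamma)<\infty$. In that case it is unbiased, and its work-normalized variance is $R(x;\gamma)$.

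Let $H(\gamma)=\inf_{x\in D}\sqrt{R(x;\gamma)}$. When $H(\gamma)<\infty$, Theorem 3.1 of the same paper shows that the infimum is attained at $x_i^*=\sqrt{-\theta_i}$. Here $\theta_i$ is the slope over $[t_i,t_{i+1}]$ of the lower hull of the points $(t_k,\gamma_k)$, $k\ge0$.

### 2.2 Online rules

For $K\ge1$, let $\Gamma_K$ be the set of positive sequences $\gamma$ such that $H(\gamma)<\infty$ and $\gamma_j\le K\gamma_i$ for all $i\le j$. Thus $K=1$ corresponds to decreasing errors. With $\underline\gamma_i=\min_{j\le i}\gamma_j$, we have $\underline\gamma\le\gamma\le K\underline\gamma$.

Finiteness of $H(\gamma)$ forces $\inf_i\gamma_i=0$, so every $\gamma\in\Gamma_K$ tends to $0$. It is the error sequence of both estimators when $\operatorname{Var}(Y)=\gamma_0$ and $Y_{i-1}=Y+\sqrt{\gamma_i}$ for $i\geq1$.

A *horizon* is a strictly increasing map $h:\mathbb N\to\mathbb N$, so that $h(i)\ge i$. A *rule with horizon $h$* maps each $\gamma\in\Gamma_K$ to a sequence $x\in D$, in such a way that $x_i$ depends only on $\gamma_0,\dots,\gamma_{h(i)}$. The costs and $K$ are known to the rule. For $\bar Z$, the case $h(i)=i$ means that the rule sees $\operatorname{Var}(Y)$ and the errors of the levels that precede level $i$.

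The *ratio* of a rule is
$$\sup_{\gamma\in\Gamma_K}\frac{R(x;\gamma)}{H(\gamma)^2}.$$
In particular, a rule with a finite ratio achieves finite variance and finite expected cost on every $\gamma\in\Gamma_K$.

## 3 Online distribution: the observed error case

### 3.1 The rolling hull

Given $i$, set $m=h(i)$ and form the lower hull of
$$(t_0,\gamma_0),\dots,(t_m,\gamma_m),(t_{m+1},0).\tag{3.1}$$
The *rolling hull rule* takes $x_i^2$ to be the absolute slope of this hull over $[t_i,t_{i+1}]$. In other words, it acts as if the first unseen error were zero. For $h(i)=i$ it reduces to
$$x_i^2=\min_{j\le i}\frac{\gamma_j}{t_{i+1}-t_j}.$$

**Theorem 3.1.** *Let $b,\kappa\ge1$ be such that $t_{i+1}\ge bt_i$ and $t_{h(i)+1}\ge\kappa t_{i+1}$ for all $i$. For $\gamma\in\Gamma_K$, the rolling hull rule returns a sequence $x\in D$ with*
$$C(x)\le\Big(1+\frac1{\kappa\sqrt b}\Big)H(\gamma),\qquad V(x;\underline\gamma)\le H(\gamma).\tag{3.2}$$
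*Consequently, its ratio is at most $K\big(1+1/(\kappa\sqrt b)\big)$.*

The hypotheses always hold with $b=\kappa=1$, and the rule does not use the values of $K$, $b$ or $\kappa$.

**Remark 3.1.** Rough error estimates are sufficient. Suppose that the rule is run on $\hat\gamma$, where $a\gamma\le\hat\gamma\le a'\gamma$ for positive constants $a$ and $a'$. Then $\gamma\le(K/a)\underline{\hat\gamma}$ and $H(\hat\gamma)^2\le a'H(\gamma)^2$. By (3.2), the guarantee is multiplied by $a'/a$.

### 3.2 A matching lower bound

**Theorem 3.2.** *Assume that $\limsup t_{i+1}/t_i\le b$ and $\limsup t_{h(i)+1}/t_{i+1}\le\kappa$, with $b$ and $\kappa$ finite. Then every rule with horizon $h$ has ratio at least $K\big(1+1/(\kappa\sqrt b)\big)$.*

Together, the two theorems give the following exact values for decreasing errors.

| Costs | Horizon | Best ratio |
|---|---|---|
| $c_i=2^i$ | $h(i)=i+L$ | $1+2^{-L-1/2}$ |
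| $c_i=1$ | $h(i)=i+L$ | $2$ |
| $c_i=1$ | $h(i)=\kappa(i+1)-1$, $\kappa$ a positive integer | $1+1/\kappa$ |

The first line covers the usual discretizations of stochastic differential equations. Its values for $L=0,1,2,3$ are about $1.71$, $1.35$, $1.18$ and $1.09$. The second line shows that, for an iterative method, previewing a fixed number of steps does not help in the worst case.

**Remark 3.2.** For $K=1$, the lower bound also holds for the expected ratio of a randomized rule. Indeed,
$$R(x;\gamma)=\sum_{i,j}c_i(\gamma_j-\gamma_{j+1})\,x_i/x_j$$
is convex in $\log x$. Normalize $x_0=1$. Since $R(x;\gamma)\ge c_0\gamma_i/x_i$, a finite expected ratio makes $E(\log x_i)$ finite. By Jensen's inequality, the deterministic rule $\exp E(\log x_i)$ then does at least as well.

### 3.3 The algorithm description

The algorithm maintains a stack of hull vertices and a pointer $j$ into it, initially $j=0$. For $m=0,1,\dots$, it performs the following steps.

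1. Insert $(t_m,\gamma_m)$, removing the points that cease to be vertices of the lower hull, as in Andrew (1979).
2. Advance $j$ along the stack for as long as $\gamma_j/(t_{m+1}-t_j)$ does not increase.
3. If $m=h(i)$ for some $i$, output $x_i$. When $j\le i$, set $x_i^2=\gamma_j/(t_{m+1}-t_j)$. Otherwise, let $x_i^2$ be the absolute slope of the stack edge over $[t_i,t_{i+1}]$.

Appendix A shows that the pointer never needs to move back. Hence $x_0,\dots,x_i$ are computed in $O(h(i)+1)$ total time.

## 4 Online distribution: the unobserved error case

A pilot run on the first few levels reveals their joint law, but not their distance to $Y$. This section shows that such information is not enough.

Fix $m$ and $v\in[0,\infty)^{m+1}$. Let $Y_n=\sum_{j\le n}\sqrt{v_j}\,\xi_j$, where the $\xi_j$ are independent standard Gaussian variables, and let $Y=Y_m$. For $x_0\ge\dots\ge x_m>0$, both estimators, truncated at level $m$, have work-normalized variance
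$$R_m(x;v)=\Big(\sum_{i=0}^mc_ix_i\Big)\Big(\sum_{i=0}^m\frac{v_i}{x_i}\Big).$$
Knowing the law of the levels of index less than $h(i)$ amounts to knowing $(v_j:j<h(i))$.

**Theorem 4.1.** *Consider a map $v\mapsto x$ in which $x_i$ depends only on $(v_j:j<h(i))$. If $R_m(x;v)\le\rho\inf_yR_m(y;v)$ for every $v$, then*
$$\rho\ge\sum_{i:\,h(i)\le m}\frac{c_i}{t_{h(i)+1}}.$$
*When $h(i)=i$, this bound is attained by the fixed sequence $x_i=1/t_{i+1}$.*

For $h(i)=i+L$, the bound grows like $\ln m$ when $c_i=1$, and is at least $(m-L+1)2^{-L-1}$ when $c_i=2^i$. A fixed sequence of this kind, with a logarithmic loss, is used for randomized dimension reduction in Kahalé (2020).

In this model, $\gamma_i=\operatorname{Var}(Y)-\sum_{j<i}v_j$. So the only extra information available to the rules of §3 is the single number $\operatorname{Var}(Y)$.

## 5 Online distribution: the path-dependent case

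Suppose now that each replication reports its own error bounds. Let $(\mathcal F_i)$ be a filtration with $\mathcal F_0$ trivial, where $\mathcal F_i$ is the information available just before level $i$ is simulated. Let $c_i>0$ be the conditional expected cost of that level given $\mathcal F_i$, and let $t_i=\sum_{j<i}c_j$. Assume that $t_i\to\infty$ and $Y_i\to Y$ almost surely. Let $\gamma$ be a positive adapted process with
$$\gamma_0\ge\operatorname{Var}(Y),\qquad \gamma_i\ge E\big((Y_{i-1}-Y)^2\mid\mathcal F_i\big)\quad\text{for }i\ge1.\tag{5.1}$$

Given an adapted process $x$ with paths in $D$, set $q=x/x_0$ and $N=\max\{i:q_i\ge U\}$, where $U$ is an independent uniform variable on $(0,1)$. Conditionally on the path, $\bar Z$ is the coupled sum of a deterministic convergent sequence. The results recalled in §2.1 therefore give
$$E(\bar Z^2)=E(Y^2)+E\sum_{i\ge1}(Y_{i-1}-Y)^2\Big(\frac1{q_i}-\frac1{q_{i-1}}\Big),$$
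and show that $\bar Z$ is unbiased when this quantity is finite. Its work-normalized variance is thus at most
$$\mathcal R(x)=E(C(x))\,E(V(x;\gamma)),$$
with equality if equality holds in (5.1).

**Theorem 5.1.** *Set*
$$x_i=\Big(\sum_{j=0}^i\frac{c_j}{\gamma_j}\Big)^{-1/2}.\tag{5.2}$$

*(i) If $\gamma$ is a supermartingale, then $x\in D$ almost surely, and $\mathcal R(x)\le2\mathcal R(y)$ for every adapted process $y$ with paths in $D$.*

*(ii) If, almost surely, $\gamma$ is decreasing and $t_{i+1}\ge bt_i$ for all $i$, where $b\ge1$ is a constant, then*
$$\mathcal R(x)\le(1+b^{-1/2})\,\big(E(H(\gamma))\big)^2\le(1+b^{-1/2})\,\mathcal R(y)$$
*for every random element $y$ of $D$, adapted or not.*

Neither constant can be improved by a rule that sees only the costs and the bounds reported so far. This follows from Theorem 3.2 with deterministic $\gamma$, taking $c_i=1$ for (i) and $c_i=b^i$ for (ii).

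Part (i) applies, with equality in (5.1), whenever $Y_{i-1}=E(Y\mid\mathcal F_i)$ for $i\ge1$ and $\gamma_i=\operatorname{Var}(Y\mid\mathcal F_i)$ is positive. The competitors $y$ include every fixed distribution, and (5.2) can be infinitely better than all of these.

**Example 5.1.** Let $c_i=1$, $\operatorname{Var}(Y)=1$ and $Y_{i-1}-Y=(1-\Lambda)^i$ for $i\geq 1$, where $\Lambda$ is uniform on $(0,1)$. The mean square errors $1/(2i+1)$ form a convex sequence, and the square roots of its decrements are not summable. So no fixed distribution gives both finite cost and finite variance. If $\gamma_i=(1-\Lambda)^{2i}$ is observed, then $H(\gamma)=\sqrt{(2-\Lambda)/\Lambda}$, and (5.2) gives $\mathcal R(x)\le2(1+\pi/2)^2<14$.

## 6 Numerical example

Kahalé (2019) illustrates the hull with $t_i=i$ and $\gamma=(20,22,14,5,4,1,0)$. The table evaluates the rules on these data. Since the last error is zero, all sums stop at $i=5$.

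| Rule | $x_0^2,\dots,x_5^2$ | $R$ | $R/H^2$ |
|---|---|---|---|
| Offline hull | $5,\ 5,\ 5,\ 2,\ 2,\ 1$ | 111.0 | 1 |
| Rolling hull, $h(i)=i+1$ | $10,\ 20/3,\ 5,\ 5/2,\ 2,\ 1$ | 122.7 | 1.11 |
| Rolling hull, $h(i)=i$ | $20,\ 10,\ 20/3,\ 5,\ 5/2,\ 1$ | 134.0 | 1.21 |
| Formula (5.2) | $20,\ 10.48,\ 5.99,\ 2.73,\ 1.62,\ 0.62$ | 137.8 | 1.24 |

## 7 Conclusion

When the errors can be observed and rebound by at most a factor $K$, the exact price of choosing the truncation distribution online is $K(1+1/(\kappa\sqrt b))$. A rolling hull attains it in linear time, and a closed-form rule extends the guarantee to path-dependent error bounds. Without information on the distance to the limit, the price is unbounded.

The lower bounds concern the choice of distribution for the two sum estimators, not arbitrary unbiased algorithms. For irregular costs, where the hypotheses of Theorems 3.1 and 3.2 hold with different values of $b$ or $\kappa$, the exact ratio is left open.

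## Appendix A. Proof of Theorem 3.1

Let $\gamma$ be positive with $\inf_i\gamma_i=0$. For $u>0$, set
$$T(u)=T_\gamma(u)=\min_{k\ge0}\Big(t_k+\frac{\gamma_k}{u^2}\Big),$$
and let $J(u)$ be the largest minimizer. Then $J(u)$ indexes the rightmost point at which a line of slope $-u^2$ supports the lower hull. Hence $\gamma_{J(u)}=\underline\gamma_{J(u)}$ and
$$x_i^*\ge u\iff J(u)>i.\tag{A.1}$$

The function $u^2T(u)$ is increasing and tends to $0$ as $u\to0$. Thus $\gamma_{J(u)}\to0$, and so $J(u)\to\infty$, as $u\to0$. Since $J(u)$ is finite for each $u$, (A.1) shows that $x^*\in D$.

As a function of $u^{-2}$, $T$ is concave and strictly increasing, and $t_{J(u)}\le T(u)\le\gamma_0/u^2$. So $T$ is a decreasing bijection of $(0,\infty)$. Let $p$ be its inverse. Because $u^2T(u)$ is increasing, $\sqrt s\,p(s)$ is decreasing in $s$.

The first proposition recasts the offline optimum in integral form.

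**Proposition A.1.** *We have $2H(\gamma)=\int_0^\infty T(u)\,du=\int_0^\infty p(s)\,ds$. If this quantity is finite, then $C(x^*)=V(x^*;\gamma)=H(\gamma)$.*

*Proof.* For $x\in D$, let $n(u)$ be the number of indices $i$ with $x_i\ge u$. Then
$$C(x)=\int_0^\infty t_{n(u)}\,du,\qquad V(x;\gamma)=\int_0^\infty\frac{\gamma_{n(u)}}{u^2}\,du.\tag{A.2}$$
Hence $C(x)+V(x;\gamma)\ge\int T$, with equality at $x^*$ by (A.1). Replacing $x$ by $ax$ multiplies $C$ by $a$ and divides $V$ by $a$. The infimum of $C+V$ is therefore $2H(\gamma)$, and $C=V$ at a minimizer with finite value. Finally, the integrals of $T$ and $p$ measure the same area. ∎

**Proposition A.2.** *The rolling hull rule satisfies $x_i=\max\big(x_i^*,\,p(t_{h(i)+1})\big)$.*

*Proof.* Let $m=h(i)$. Give each index $k\le m$ the value $t_k+\gamma_k/u^2$, and give $m+1$ the value $t_{m+1}$. As in (A.1), $x_i\ge u$ if and only if the largest index of minimum value exceeds $i$.

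If $t_{m+1}\le T(u)$, that index is $m+1$. If $t_{m+1}>T(u)$, then $J(u)\le m$ and that index is $J(u)$. Thus $x_i\ge u$ if and only if $p(t_{m+1})\ge u$ or $x_i^*\ge u$. ∎

We now prove the theorem. Write $H=H(\gamma)$. By Proposition A.2, $x\in D$ and $x\ge x^*$. Since $\underline\gamma$ decreases to $0$,
$$V(x;\underline\gamma)=\sum_i\frac{\underline\gamma_i-\underline\gamma_{i+1}}{x_i}\le V(x^*;\underline\gamma)\le V(x^*;\gamma)=H.$$

To bound the cost, let $F(u)$ be the largest $t_k$ that does not exceed $T(u)$, so that $F(u)\ge t_{J(u)}$. As $\sqrt s\,p(s)$ is decreasing,
$$\int_{t_i}^{t_{i+1}}p(s)\,ds\ge2p(t_{i+1})\sqrt{t_{i+1}}\,\big(\sqrt{t_{i+1}}-\sqrt{t_i}\big)=\frac{2c_i\,p(t_{i+1})}{1+\sqrt{t_i/t_{i+1}}}.$$
Summing over $i$ and using Proposition A.1 gives
$$\int_0^\infty F(u)\,du=\sum_ic_i\,p(t_{i+1})\le(1+b^{-1/2})H.\tag{A.3}$$

If $n(u)=i+1\geq1$, then $x_i\ge u$. By Proposition A.2, either $i+1\le J(u)$ or $\kappa t_{i+1}\le t_{h(i)+1}\le F(u)$. Therefore, for all $u$,
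$$t_{n(u)}\le\max\Big(t_{J(u)},\frac{F(u)}\kappa\Big)\le t_{J(u)}+\frac{F(u)-t_{J(u)}}{\kappa}.$$
Since $\int t_{J(u)}\,du=C(x^*)=H$, equations (A.2) and (A.3) give $C(x)\le H+H/(\kappa\sqrt b)$. This proves (3.2). The bound on the ratio follows from $\gamma\le K\underline\gamma$. ∎

It remains to justify the algorithm. The last edge of the hull of (3.1) passes through the points that minimize $\gamma_j/(t_{m+1}-t_j)$ over $j\le m$. This minimum is $p(t_{m+1})^2$, and the largest minimizer is $J(p(t_{m+1}))$. That index increases with $m$. It is a vertex of the infinite hull, so Step 1 never removes it. By convexity, the quotient in Step 2 decreases along the stack up to that vertex, and is strictly larger at the next one. Hence Step 2 finds it. The edges read in Step 3 lie to the left of the pointer and are visited from left to right, so the total time is linear.

## Appendix B. Proof of Theorem 3.2

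The proof starts from a sequence on which the rule is nearly at its worst, and inserts a low plateau of unknown length. The plateau has a small effect, so the product $CV$ can be linearized. The resulting linear problem is handled by Proposition B.1.

The claimed bound is continuous in $b$ and $\kappa$. After increasing them slightly, we may assume that there is $i_0\ge1$ such that
$$t_{i+1}\le bt_i\quad\text{and}\quad t_{h(i)+1}\le\kappa t_{i+1}\qquad\text{for }i\ge i_0.$$
Fix $r$ with $1\le r<1+1/(\kappa\sqrt b)$. Set
$$a=1+(r-1)\kappa,\qquad \nu=(1+b^{-1/2})/a>1,$$
and choose $M$ with $M^{(\nu-1)/2}>8r\kappa$.

**Proposition B.1.** *Let $i_0\le k\le l_0<l_1$, with $t_{l_0+1}\ge2t_k$ and $t_{l_1+1}\ge Mt_{l_0+1}$. Let $z_k\ge\dots\ge z_{l_1}>0$, let $0<y_l\le z_l$ for $l_0\le l\le l_1$, and let $\alpha,\beta>0$. Then there is $l\in[l_0,l_1]$ such that*
$$\alpha\Big(\sum_{i=k}^lc_iz_i+(t_{h(l)+1}-t_{l+1})y_l\Big)+\frac\beta{y_l}\ge2\sqrt{\alpha\beta r\,t_{h(l)+1}}.\tag{B.1}$$

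*Proof.* By rescaling $z$ and $y$, we may assume that $\alpha=\beta=1$. Set $S_l=\sum_{i=k}^lc_iz_i$ and $s_l=t_{h(l)+1}$, and suppose that (B.1) fails for every $l$. As $1/y_l\ge2\sqrt{rs_l}-rs_ly_l$, it follows that
$$S_l<\big(t_{l+1}+(r-1)s_l\big)y_l\le a\,t_{l+1}z_l.$$
Let $l_0<l\le l_1$ and $\omega=\sqrt{t_l/t_{l+1}}\ge b^{-1/2}$. Then
$$\frac{S_{l-1}}{S_l}=1-\frac{c_lz_l}{S_l}\le1-\frac{1-\omega^2}{a}\le1-\nu(1-\omega)\le\omega^\nu,$$
where the last step is Bernoulli's inequality. Hence
$$S_{l_1}/S_{l_0}\ge(t_{l_1+1}/t_{l_0+1})^{\nu/2}.$$

The failure of (B.1) also gives $S_{l_1}<2\sqrt{r\kappa t_{l_1+1}}$ and $1/y_{l_0}<2\sqrt{r\kappa t_{l_0+1}}$. Since $S_{l_0}\ge(t_{l_0+1}-t_k)y_{l_0}\ge t_{l_0+1}y_{l_0}/2$, we obtain
$$S_{l_1}/S_{l_0}\le8r\kappa\,(t_{l_1+1}/t_{l_0+1})^{1/2}.$$
The two bounds contradict the choice of $M$. ∎

Consider now a rule with finite ratio $\rho\geq1$, and fix $\delta\in(0,1)$. By the definition of $\rho$, there are $\gamma\in\Gamma_K$, with output $x$ and $H=H(\gamma)$, and $k\ge i_0$ such that the partial sums
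$$C_0=\sum_{i<k}c_ix_i,\qquad V_0=\sum_{i<k}\gamma_i\Big(\frac1{x_i}-\frac1{x_{i-1}}\Big)$$
satisfy $C_0V_0\ge(\rho-\delta^2)H^2$.

*The perturbed sequences.* Let $d=J(u_0)$ and $g=\gamma_d=\underline\gamma_d$, for a small $u_0>0$ to be fixed below. As $u_0\to0$, we have $d\to\infty$ and
$$2\sqrt{gt_d}\le u_0T(u_0)\le\int_0^{u_0}T(u)\,du\to0.$$
Hence $g\,t_{h(d)+1}\le\kappa b\,gt_d\to0$ as well. Assume from now on that $d\ge h(k)$. For $n\ge d$, set $H_n=\sqrt{gt_{n+1}}$ and
$$\gamma^{(n)}_i=\begin{cases}\gamma_i&i\le d,\\ Kg&d<i\le n,\\ \underline\gamma_i&i>n.\end{cases}$$
Since $g=\underline\gamma_d$, we have $\gamma_j^{(n)}\le K\gamma_i^{(n)}$ for $i\le j$. Moreover,
$$T_{\gamma^{(n)}}(u)\le T_\gamma(u)+\min(g/u^2,\,t_{n+1}).$$
To see this, use the index $J(u)$ if it lies outside $(d,n]$, and the better of the indices $d$ and $n+1$ otherwise. Integrating and applying Proposition A.1 gives $H(\gamma^{(n)})\le H+H_n$. In particular, $\gamma^{(n)}\in\Gamma_K$.

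*Linearization.* Let $x^{(n)}$ be the output of the rule on $\gamma^{(n)}$. It agrees with $x$ on the indices below $k$. We can therefore write $C(x^{(n)})=C_0+C_n'$ and $V(x^{(n)};\gamma^{(n)})=V_0+V_n'$, where $C_n'$ and $V_n'$ are the sums of the nonnegative terms of index at least $k$. The product of these two quantities is at most $\rho(H+H_n)^2$, so
$$V_0C_n'+C_0V_n'\le\delta^2H^2+2\rho HH_n+\rho H_n^2.\tag{B.2}$$
Because the rule has horizon $h$, the value $x_i^{(n)}$ is the same for all $n\ge\max(d,h(i))$. Call it $z_i$. The sequence $z$ is positive and decreasing.

*The start of the plateau.* Take $n=h(d)$. As $\gamma_i\ge g$ for $i\le d$, we have $V_n'\ge g(1/z_d-1/x_{k-1})$. Both $g$ and $H_{h(d)}$ tend to $0$ with $u_0$. By (B.2), we can thus fix $u_0$ so small that
$$C_0g/z_d\le2\delta^2H^2,\qquad gt_{d+1}\le\delta^2H^2,\qquad t_{d+1}\ge2t_k.\tag{B.3}$$

*The length of the plateau.* Let $l_0$ be the least index with $gt_{l_0+1}\ge\delta^2H^2$, so that $l_0\ge d$. Let $l_1$ be the least index with $t_{l_1+1}\ge Mt_{l_0+1}$. For $l\in[l_0,l_1]$ and $n=h(l)$,
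$$\delta H\le H_n\le B\delta H,\qquad\text{where }B=b\sqrt{\kappa M}.\tag{B.4}$$
Set $y_l=x_n^{(n)}$. Since $x^{(n)}$ is decreasing, $y_l\le z_l$ and
$$C_n'\ge\sum_{i=k}^lc_iz_i+(t_{n+1}-t_{l+1})y_l,\qquad V_n'\ge Kg\Big(\frac1{y_l}-\frac1{z_d}\Big).$$
Apply Proposition B.1 with $\alpha=V_0$ and $\beta=KgC_0$. Together with (B.3), it provides an $l\in[l_0,l_1]$ for which
$$V_0C_n'+C_0V_n'\ge2\sqrt{KrC_0V_0}\,H_n-2K\delta^2H^2.$$
Combining this with (B.2), dividing by $2HH_n$ and using (B.4) yields
$$\sqrt{Kr(\rho-\delta^2)}\le\rho+\Big(\frac{\rho B}2+K+\frac12\Big)\delta.$$
The constant $B$ does not depend on $\delta$. Letting $\delta\to0$ gives $\rho\ge Kr$, and letting $r$ tend to $1+1/(\kappa\sqrt b)$ completes the proof. ∎

## Appendix C. Proof of Theorem 4.1

In this appendix, $C(x)=\sum_{i\le m}c_ix_i$. The lower bound is trivial if $h(0)>m$. Otherwise, let $I$ be the largest index with $h(I)\le m$, and set $W_i=\sum_{j=i}^Ic_j/t_{h(j)+1}$. We show by backward induction on $i=I+1,\dots,0$ that, if $v_j=0$ for all $j\ge h(i)$, then the output $x$ satisfies
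$$\rho\sum_{j<i}c_jx_j\le(\rho-W_i)\,C(x).\tag{C.1}$$
This is clear for $i=I+1$.

Assume that it holds for $i+1$, and let $v$ vanish from index $h(i)$ on. Let $v'$ be obtained from $v$ by setting $v'_{h(i)}=\lambda>0$, and let $x'$ be its output. Then $x$ and $x'$ agree up to index $i$. Set $S=\sum_{j\le i}c_jx_j$ and $a=\rho-W_{i+1}$. The induction hypothesis applies to both $v$ and $v'$. It shows that $a>0$, and that $C(x)$ and $C(x')$ are both at least $\rho S/a$.

Sequences equal to $1$ up to index $h(i)$, and arbitrarily small afterwards, show that $\inf_yR_m(y;v')\le t_{h(i)+1}(\lambda+\sum_jv_j)$. Hence
$$\frac{\rho S}{a}\cdot\frac\lambda{x_i}\le R_m(x';v')\le\rho\,t_{h(i)+1}\Big(\lambda+\sum_jv_j\Big).$$
Letting $\lambda\to\infty$ gives $x_i\ge S/(a\,t_{h(i)+1})$. Therefore
$$0\le\rho(S-c_ix_i)\le\frac{\rho S}a(\rho-W_i).$$
In particular $\rho-W_i\ge0$, and (C.1) follows because $\rho S/a\le C(x)$. The case $i=0$ gives $\rho\ge W_0$.

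For the last assertion, every decreasing $y$ satisfies $C(y)\ge t_{i+1}y_i$ for each $i$. Thus $R_m(y;v)\ge\sum_it_{i+1}v_i$. For $x_i=1/t_{i+1}$, we have $R_m(x;v)=(\sum_ic_i/t_{i+1})(\sum_it_{i+1}v_i)$. ∎

## Appendix D. Proof of Theorem 5.1

Set $w_i=1/x_i$ and $w_{-1}=0$, so that $c_i=\gamma_i(w_i^2-w_{i-1}^2)$. In both cases $\gamma$ is a positive supermartingale, and so is almost surely bounded. Since $t_i\to\infty$, it follows that $w_i\to\infty$ and $x\in D$. Moreover,
$$c_ix_i=\gamma_i(w_i-w_{i-1})\Big(1+\frac{w_{i-1}}{w_i}\Big).\tag{D.1}$$
Thus $C(x)\le2V(x;\gamma)$.

For $s>0$, let $\sigma(s)=\min\{i:w_i\ge s\}$, which is a finite stopping time. For any random element $y$ of $D$,
$$V(x;\gamma)=\int_0^\infty\gamma_{\sigma(s)}\,ds,\qquad C(y)=\int_0^\infty2s\,\gamma_{\sigma(s)}\,y_{\sigma(s)}\,ds.$$
Set $a_j(s)=(1-sy_j)^+-(1-sy_{j-1})^+$, where the second term is omitted for $j=0$. Then $a_j\ge0$, and
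$$2\int_0^\infty a_j(s)\,ds=\frac1{y_j}-\frac1{y_{j-1}},\qquad 1\le sy_{\sigma(s)}+\sum_{j\le\sigma(s)}a_j(s).$$
Multiplying the inequality by $2\gamma_{\sigma(s)}$ and integrating gives
$$2V(x;\gamma)\le C(y)+2\sum_{j\ge0}\int_0^\infty a_j(s)\,\gamma_{\sigma(s)}\mathbf 1\{\sigma(s)\ge j\}\,ds.\tag{D.2}$$

In case (i), $a_j(s)$ is $\mathcal F_j$-measurable. The optional sampling theorem for nonnegative supermartingales gives $E(\gamma_{\sigma(s)}\mathbf 1\{\sigma(s)\ge j\}\mid\mathcal F_j)\le\gamma_j$. Taking expectations in (D.2) shows that
$$2E(V(x;\gamma))\le E(C(y))+E(V(y;\gamma)).$$
Minimizing over constant multiples of $y$ gives $E(V(x;\gamma))\le\sqrt{\mathcal R(y)}$. Hence $\mathcal R(x)\le2\mathcal R(y)$.

In case (ii), $\gamma_{\sigma(s)}\le\gamma_j$ whenever $\sigma(s)\ge j$. So (D.2) gives $2V(x;\gamma)\le C(y)+V(y;\gamma)$ on each path, for every $y\in D$. Thus $V(x;\gamma)\le H(\gamma)$.

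Furthermore, $\gamma_iw_{i-1}^2\le t_i$, and so $w_{i-1}^2/w_i^2\le t_i/t_{i+1}\le1/b$. By (D.1), $C(x)\le(1+b^{-1/2})H(\gamma)$. Taking expectations proves the first inequality in (ii). The second follows from $H(\gamma)\le\sqrt{C(y)V(y;\gamma)}$ and the Cauchy–Schwarz inequality. ∎
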